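# Which Spectral Functions are Smooth in Sliding-Window Matrix Streams?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krauthgamer and Sapir showed that Schatten norms of a row-order stream are smooth in the sense of Braverman and Ostrovsky, with the parameters known for vector norms. We ask whether smoothness always passes from a function of vectors to the same function of the spectrum. It does for every unitarily invariant norm, but it can fail for spectral sums, including the effective dimension. Our main technical result characterizes the smooth spectral sums by two scalar conditions, and shows that matrices with two columns decide smoothness in all dimensions. Under a mild assumption, the sums that lose smoothness still reduce to one-pass streams with polylogarithmic overhead. For the effective dimension of two columns, the loss costs exactly a logarithmic factor in space.

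**Keywords:** sliding windows, row-order streams, smooth histograms, spectral sums, effective dimension

## 1. Introduction

A large data matrix often arrives one row at a time and has to be summarized in small memory. When old rows lose their relevance, the standard abstraction is the sliding-window model [9]. The rows are vectors in $\mathbb R^m$, and a query refers only to the matrix $A$ formed by the last $n$ of them.

Many queries depend only on the singular values $\sigma_1\ge\dots\ge\sigma_m\ge0$ of $A$, and we study two families of such queries. A *unitarily invariant norm* is $\|A\|_\Phi=\Phi(\sigma_1,\dots,\sigma_m)$, where $\Phi$ is a symmetric norm on $\mathbb R^m$. A *spectral sum* is
$$F_g(A)=\sum_i g(\sigma_i^2),$$
where throughout $g:[0,\infty)\to[0,\infty)$ is non-decreasing, $g(0)=0$ and $g\not\equiv0$. Examples are the rank, $\|A\|_{S_p}^p$, $\log\det(I+A^\top A)$, and the *effective dimension* of ridge regression,
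$$d(A)=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}.$$

The smooth histograms of Braverman and Ostrovsky [5] turn a one-pass algorithm into a sliding-window algorithm, provided the target function is smooth. Krauthgamer and Sapir [13] proved that the Schatten $p$-norm is $(\epsilon,\epsilon^{p/2}/(p/2))$-smooth for $p\ge2$ and $(\epsilon,\epsilon)$-smooth for $p\le2$. They observed that these are the parameters of the $\ell_{p/2}$-norm of a vector under insertions. In the other direction, the spectral norm is not smooth [4], but neither is $\ell_\infty$. For frequency vectors, there are also sliding-window results for general sums [6] and symmetric norms [7].

These facts suggest that a function of the spectrum is smooth whenever the underlying function of vectors is. To our knowledge, this question has not been asked before. We answer it for both families.

### 1.1. Technical Contribution

Let $X,Y,C$ be real matrices with $m$ columns, and let $A=[X;Y]$ consist of the rows of $X$ followed by those of $Y$.

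**Definition 1** (after [5]). A non-negative function $f$ that cannot decrease when rows are added is *$(\alpha,\beta)$-smooth* if, for all $X,Y,C$,
$$f(Y)\ge(1-\beta)f(A)\quad\Longrightarrow\quad f([Y;C])\ge(1-\alpha)f([A;C]).$$
It is *smooth* if for every $\alpha>0$ this holds with some $\beta>0$ that is independent of the dimensions.

We omit the boundedness requirement of [5], which serves only to count stored suffixes. A stream is *diagonal* if each row has at most one non-zero entry. On such streams $A^\top A$ is diagonal, and Definition 1 becomes smoothness for vectors under insertions.

The suggested principle is false. Since $x/(1+x)$ is concave, $d$ is $(\epsilon,\epsilon)$-smooth on diagonal streams. Now take the three rows
$$X=(N^3,0),\qquad Y=(N,0),\qquad C=(N^3,N),$$
and let $N\to\infty$. Both $d(Y)$ and $d(A)$ tend to $1$. However, $\sigma_2^2$ is about $N^{-2}$ for $[Y;C]$ and about $N^2/2$ for $[A;C]$, so the two effective dimensions tend to $1$ and $2$.

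On a diagonal stream, new rows can only *shift* the gap between two eigenvalues upwards. In the example, a slightly tilted row reproduces the gap, up to a constant factor, at a smaller scale. We show that these two effects are the only obstructions. Consider the following conditions on $g$.

- **(S)** For every $\alpha>0$ there is $\beta>0$ such that for all $0\le y\le z$ and $c\ge0$,
$$g(z)-g(y)\le\beta g(z+c)\quad\Longrightarrow\quad g(z+c)-g(y+c)\le\alpha g(z+c).$$
- **(D)** For every $\alpha>0$ there is $\beta>0$ such that for all $0\le y\le z$ and $0<r\le1$,
$$g(z)-g(y)\le\beta g(z)\quad\Longrightarrow\quad g(rz)-g(ry)\le\alpha g(z).$$

**Theorem 2.** The sum $F_g$ is smooth on diagonal streams if and only if (S) holds. Moreover, the following are equivalent.

1. $F_g$ is smooth.
2. $F_g$ is smooth on streams with two columns.
3. Both (S) and (D) hold.

No continuity or convexity of $g$ is assumed. The next corollary shows that powers of the logarithm mark the slowest possible growth.

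**Corollary 3.**

1. If $g(x)/x^{r}$ is non-decreasing and $g(x)/x^q$ is non-increasing for some $0<r\le q$, then $F_g$ is smooth.
2. For every $c>0$, the sum $\sum_i\log^c(1+\sigma_i^2)$ is smooth.
3. If $F_g$ is smooth and is not a multiple of the rank, then $g(x)=\Omega(\log^c x)$ as $x\to\infty$, for some $c>0$.

The closest earlier tool is the diminishing-returns inequality for $\operatorname{Tr}g$, which holds when $-g'$ is operator monotone [11, 15]. The case $p<2$ in [13] rests on this inequality for $g(x)=x^{p/2}$. It is known to fail for $x/(1+x)$ [1], and a sufficient condition for an approximate version appears in [3]. Such inequalities do not characterize smoothness, since they already fail for the smooth sum with $g(x)=x^2$.

Our proof uses the familiar potential $\log\det(A^\top A+\mu I)$, with a different $\mu$ for each level of $g$. Its main step is a version of this potential that is truncated both in rank and in size (Lemma 8).

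For norms, the principle is true. Call $\Phi$ *$(\epsilon,\beta)$-monotone* if $0\le u\le v$ and $\Phi(u)\ge(1-\beta)\Phi(v)$ imply $\Phi(v-u)\le\epsilon\Phi(v)$. This is the usual notion of uniform monotonicity.

**Theorem 4.** Let $\alpha<1/16$. If $\|\cdot\|_\Phi$ is $(\alpha,\beta)$-smooth on diagonal streams, then $\Phi$ is $(4\sqrt\alpha,\beta)$-monotone. If $\Phi$ is $(\epsilon,\beta)$-monotone, then $\|\cdot\|_\Phi$ is $(\sqrt\epsilon,\beta/2)$-smooth on all streams.

Thus smoothness, smoothness on diagonal streams, and uniform monotonicity are equivalent for norms. The proof is short and uses standard tools. It belongs to a long line of results that lift geometric properties from $\Phi$ to $\|\cdot\|_\Phi$, surveyed in [8].

### 1.2. Main Results

From here on, algorithms receive integer entries, and the entries and $m$ are bounded by $\operatorname{poly}(n)$. Smooth histograms apply directly to the smooth functions identified above. Our algorithmic results concern the sums that lose smoothness.

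Call $g$ *tame* if it is positive on $(0,\infty)$ and $\sup_{x>0}g(tx)/g(x)\to1$ as $t\downarrow1$. If $F_g$ is smooth on diagonal streams, then $g$ is tame (Lemma 9). The function $g$ is fixed, and hidden constants may depend on it.

**Theorem 5.** Let $g$ be tame, with $g(x)=O(x^c)$ as $x\to0$ for some $c>0$. Suppose a one-pass algorithm $\Lambda$ computes a $(1+\epsilon)$-approximation of $F_g$ with probability $1-\delta$, using $S(\epsilon,\delta)$ bits, on rational entries of $O(\log n)$ bits. Then for some $\beta=\Omega_\epsilon(1/\log n)$ there is a sliding-window algorithm with the same guarantee that keeps $O(\beta^{-1}\log n)$ suffixes and uses
$$O\Big(\beta^{-2}\log^2n\cdot\big(S(\beta,\delta/\operatorname{poly}(n))+\log n\big)\Big)$$
bits. If $g(x)/x^q$ is non-increasing for some $q\ge1$, one may take $\beta=\Omega(\epsilon^q/\log n)$.

In the last case the number of suffixes is $O(\epsilon^{-q}\log^2n)$. This extends the exponent $q=p/2$ of [13] to sums that need not be smooth, at the price of one logarithm.

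For concave $g$ we have $q=1$. These sums are subadditive, and the black-box reduction previously available for them gives a $(2+\epsilon)$-approximation [12]. The spectral methods of [4] achieve $1+\epsilon$, but they store $\Omega(m)$ rows or Gram matrices, however cheap the one-pass problem is.

The additional logarithm reflects a real cost.

**Theorem 6.** Let $m=2$ and $n^{-1/3}\le\epsilon\le1/400$. The space complexity of $(1+\epsilon)$-approximating the effective dimension in a sliding window is $\Theta(\epsilon^{-1}\log^2n)$ bits. On diagonal streams, $O(\epsilon^{-1}\log n)$ bits suffice. The upper bounds are deterministic, and the lower bound holds for randomized algorithms that answer one query with probability $2/3$.

Table 1 lists some consequences of the characterization.

| $g(x)$ | Diagonal streams | All streams | Source |
|---|---|---|---|
| $x^{p/2}$ | smooth | smooth | [13] |
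| $\min\{x,\sqrt x\}$ | smooth | smooth | Corollary 3(1) |
| $\log^c(1+x)$, $c>0$ | smooth | smooth | Corollary 3(2) |
| $\log(1+\log(1+x))$ | smooth | not smooth | Corollary 3(3) |
| $x/(1+x)$ and $\min\{x,1\}$ | smooth | not smooth | Corollary 3(3) |

*Table 1: Smoothness of $\sum_i g(\sigma_i^2)$.*

## 2. Smoothness of Spectral Sums

This section proves Theorem 2 and Corollary 3. Put $P=Y^\top Y$, $Q=A^\top A$ and $R=C^\top C$. These range over all triples with $0\preceq P\preceq Q$ and $R\succeq0$.

Let $b_i,a_i,b_i',a_i'$ be the eigenvalues of $P,Q,P+R,Q+R$, respectively, in non-increasing order. Then $b_i\le a_i\le a_i'$ and $b_i'\le a_i'$. Write
$$F=\sum_ig(a_i),\qquad F'=\sum_ig(a_i'),$$
$$\Delta_g=\sum_i\big(g(a_i)-g(b_i)\big),\qquad \Delta_g'=\sum_i\big(g(a_i')-g(b_i')\big).$$
Thus $F\le F'$, and $(\alpha,\beta)$-smoothness says that $\Delta_g\le\beta F$ implies $\Delta_g'\le\alpha F'$.

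For $\mu>0$, let $\gamma_1\ge\dots\ge\gamma_m\ge0$ be the logarithms of the eigenvalues of
$$W=(P+\mu I)^{-1/2}(Q+\mu I)(P+\mu I)^{-1/2}.$$

We use three lemmas. The first bounds the gaps after $C$ arrives in terms of the $\gamma_i$, which do not depend on $C$.

**Lemma 7.** Let $1\le k\le m$.

(a) $\displaystyle\sum_{i\le k}\log\frac{a_i'+\mu}{b_i'+\mu}\le\sum_{i\le k}\gamma_i$.

(b) If $0\le s<t$ and at least $k$ indices satisfy $b_i'\le s$ and $a_i'\ge t$, then $\gamma_k\ge\log\frac{t+\mu}{s+\mu}$.

*Proof.* Define $W'$ and $\gamma_i'$ in the same way from $P+R$ and $Q+R$. By the Courant–Fischer theorem,
$$e^{\gamma_k}=\max_{\dim V=k}\ \min_{0\ne v\in V}\frac{v^\top(Q+\mu I)v}{v^\top(P+\mu I)v}.$$
Each quotient is at least $1$, so adding $v^\top Rv$ to its numerator and denominator cannot increase it. Hence $\gamma_k'\le\gamma_k$ for all $k$.

Horn's inequality [2, Section III.4] states that for positive definite $M$ and $W'$,
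$$\prod_{i\le k}\lambda_i(M^{1/2}W'M^{1/2})\le\prod_{i\le k}\lambda_i(M)\lambda_i(W').$$
Taking $M=P+R+\mu I$ gives (a).

For (b), let $i_0$ and $i_1\ge i_0+k-1$ be the first and last such indices. Intersect the span of eigenvectors $1,\dots,i_1$ of $Q+R$ with the span of eigenvectors $i_0,\dots,m$ of $P+R$. The intersection has dimension at least $k$, and its unit vectors satisfy $v^\top(Q+R)v\ge t$ and $v^\top(P+R)v\le s$. So $e^{\gamma_k'}\ge(t+\mu)/(s+\mu)$. ∎

The second lemma bounds the $\gamma_i$ by the original gaps. It charges at most $\theta$ to any one gap, and its charge for the spectrum below $\tau$ is proportional to $k$ rather than $m$.

**Lemma 8.** For $1\le k\le m$, $\tau>0$ and $0<\theta\le\infty$,
$$\sum_{i\le k}\min\{\gamma_i,\theta\}\le k\log\Big(1+\frac\tau\mu\Big)+\sum_{i=1}^m\min\{\ell_i,\theta\},\qquad\text{where }\ \ell_i=\int_{[b_i,a_i]\cap(\tau,\infty)}\frac{dx}{x+\mu}.$$

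*Proof.* Let $W_0$ have the eigenvectors of $W$, with eigenvalues $e^{\min\{\gamma_i,\theta\}}$ for $i\le k$ and $1$ for $i>k$. Set
$$M=(P+\mu I)^{1/2}W_0(P+\mu I)^{1/2}-\mu I.$$
Then $P\preceq M\preceq Q$, the matrix $M-P$ has rank at most $k$, and $M+\mu I\preceq e^\theta(P+\mu I)$.

Let $c_i$ be the eigenvalues of $M$. They satisfy $b_i\le c_i\le a_i$ and $c_i+\mu\le e^\theta(b_i+\mu)$. By the rank bound, every $x$ lies in at most $k$ of the intervals $[b_i,c_i)$. The left side of the lemma equals
$$\log\det W_0=\sum_{i=1}^m\int_{b_i}^{c_i}\frac{dx}{x+\mu}.$$
The range $x\le\tau$ contributes at most $k\log(1+\tau/\mu)$ in total. In the range $x>\tau$, the $i$-th integral is at most $\ell_i$ and at most $\theta$. ∎

The third lemma is scalar.

**Lemma 9.** Condition (S) implies that $g$ is tame. A tame $g$ is continuous on $(0,\infty)$, and for every $r>0$ there is $\zeta>0$ such that $g(rx)\ge\zeta g(x)$ for all $x$.

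*Proof.* Fix $\alpha<1$, take $\beta\le1/2$ from (S), and let $M=\lceil1/\beta\rceil$. Cut $[0,w]$ into $M$ equal intervals. On one of them $g$ increases by at most $\beta g(w)$. Shifting that interval so that it ends at $w$ gives
$$g\big((1-1/M)w\big)\ge(1-\alpha)g(w).$$
Since $w$ and $\alpha$ are arbitrary, $g$ is tame. Continuity follows from monotonicity and the definition of tameness. The last claim follows by iterating that definition. ∎

We now prove the theorem. The implication $1\Rightarrow2$ is trivial.

**Proof of Theorem 2, diagonal streams.** Suppose $F_g$ is $(\alpha,\beta)$-smooth on diagonal streams with two columns. Assume the premise of (S), and put $w=z+c$. Take $P=\operatorname{diag}(y,w)$, $Q=\operatorname{diag}(z,w)$ and $R=\operatorname{diag}(c,0)$. Then $\Delta_g\le\beta F$, and therefore $g(z+c)-g(y+c)\le2\alpha g(w)$. So (S) holds.

Conversely, (S) gives, for all $y\le z$ and $c\ge0$,
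$$g(z+c)-g(y+c)\le\alpha g(z+c)+\beta^{-1}\big(g(z)-g(y)\big).$$
Summing over the coordinates shows $(2\alpha,\alpha\beta)$-smoothness on diagonal streams. ∎

**Proof of Theorem 2, $2\Rightarrow3$.** We have just derived (S) from two columns. By Lemma 9, there is a constant $D$ with $g(2x)\le Dg(x)$ for all $x$.

Suppose $F_g$ is $(\alpha,\beta)$-smooth on two columns, and let $g(z)-g(y)\le\beta g(z)$. For $0<r\le1$, take
$$P=\operatorname{diag}(y,0),\qquad Q=\operatorname{diag}(z,0),\qquad R=zvv^\top,$$
where $v$ is a unit vector with first coordinate $1-r$. The eigenvalues of $Q+R$ are $(2-r)z$ and $rz$. The eigenvalues of $P+R$ are those of
$$\begin{pmatrix}y&(1-r)\sqrt{yz}\\(1-r)\sqrt{yz}&z\end{pmatrix}.$$
This matrix has determinant $r(2-r)yz$. Its Rayleigh quotient at $(1,1)$ is at least $(2-r)\sqrt{yz}$. Hence $b_2'\le r\sqrt{yz}$, which also holds when $y=0$. Smoothness now gives
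$$g(rz)-g(r\sqrt{yz})\le\Delta_g'\le\alpha F'\le2\alpha Dg(z).$$
If $y>0$, apply this once more with $r\sqrt{y/z}$ in place of $r$, and add the two inequalities. In all cases $g(rz)-g(ry)\le4\alpha Dg(z)$, which is (D). ∎

**Proof of Theorem 2, $3\Rightarrow1$.** Fix $0<\eta\le1/2$. By Lemma 9, choose $\rho,\zeta\in(0,1]$ such that for all $x>0$,
$$g\big((1+2\rho)x\big)<(1+\eta)g(x),\qquad g(\rho x/4)\ge\zeta g(x).$$
Set
$$\omega=\eta\zeta,\qquad J=\Big\lceil\frac2{\omega\rho}\Big\rceil,\qquad\alpha=\frac{\eta^2}{2J}.$$
Let $\beta\le1/2$ be valid for this $\alpha$ in both (S) and (D), and put $\kappa=\beta\zeta$. All these constants depend only on $g$ and $\eta$.

For a level $h>0$, let
$$k(h)=\#\{i:\ g(b_i')<h\ \text{ and }\ g(a_i')>(1+\eta)h\}.$$
Then
$$\int_0^\infty k(h)\,dh=\sum_i\Big(\frac{g(a_i')}{1+\eta}-g(b_i')\Big)_+\ge\Delta_g'-\eta F'.\tag{1}$$

Call an index $i$ *exceptional at level $h$* if at least one of the following holds:
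$$|g(a_i)-h|\le\eta h,\qquad g(a_i)>h/\eta,\qquad g(a_i)-g(b_i)>\kappa h.$$
Let $E(h)$ be the number of exceptional indices. For a fixed $i$, the three conditions hold on sets of levels of measure at most $3\eta g(a_i)$, $\eta g(a_i)$ and $(g(a_i)-g(b_i))/\kappa$, respectively. Hence
$$\int_0^\infty E(h)\,dh\le4\eta F+\Delta_g/\kappa.\tag{2}$$

We claim that for every $h>0$,
$$k(h)\le2E(h)+2\omega\cdot\#\{i:\ g(a_i)\ge\zeta h\}.\tag{3}$$
The last term integrates to $2\omega F/\zeta=2\eta F$. So (1)–(3) give
$$\Delta_g'\le11\eta F'+2\Delta_g/\kappa,$$
and $F_g$ is $(13\eta,\eta\kappa)$-smooth in every dimension. It remains to prove (3), and we may assume $k=k(h)\ge1$.

*Levels $h\le g(0^+)$.* Every index counted by $k$ has $b_i'=0<a_i'$. Therefore
$$k\le\operatorname{rank}(Q+R)-\operatorname{rank}(P+R)\le\operatorname{rank}Q-\operatorname{rank}P.$$
The right side counts the indices with $b_i=0<a_i$. Each of them has $g(a_i)-g(b_i)\ge h>\kappa h$, so $k\le E(h)$.

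*Levels $h>g(0^+)$.* By continuity, there are $0<s<t$ with $g(s)=h$ and $g(t)=(1+\eta)h$. The choice of $\rho$ gives $t>(1+2\rho)s$. Put
$$\mu=s,\qquad\tau=\frac{\rho s}4,\qquad\theta=\log\frac{s+t}{2s}.$$
Then $g(\tau)\ge\zeta h$. Also $\theta\ge\log(1+\rho)\ge\rho/2$, and $\theta\ge\frac12\log(t/s)$ by the AM–GM inequality.

Lemma 7(b) gives $\gamma_k\ge\theta$. Since $\log(1+\tau/\mu)\le\rho/4\le\theta/2$, Lemma 8 yields
$$\frac{k\theta}2\le\sum_{i:\,a_i>\tau}\min\Big\{\theta,\ \log\frac{a_i+s}{b_i+s}\Big\}.$$
Every index in this sum has $g(a_i)\ge\zeta h$. So (3) follows once we show that each non-exceptional index in the sum, with $a=a_i$ and $b=b_i$, satisfies
$$\log\frac{a+s}{b+s}\le\omega\theta.\tag{4}$$
Suppose (4) fails. We know that $g(a)-g(b)\le\kappa h$, and there are two cases.

*Case 1: $g(a)<(1-\eta)h$.* Then $a<s$. The failure of (4) gives $a-b>\omega\theta s\ge s/J$. So $[a,s]$ is covered by at most $J$ intervals $[b+c,a+c]$ with $0\le c\le s-a$. For each of them,
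$$g(a)-g(b)\le\beta\zeta h\le\beta g(a+c).$$
By (S), $g$ increases on it by at most $\alpha g(a+c)\le\alpha h$. Hence $\eta h<g(s)-g(a)\le J\alpha h<\eta h$, a contradiction.

*Case 2: $(1+\eta)h<g(a)\le h/\eta$.* Then $a>t$, and $b>0$ because $g(b)\ge g(a)-\kappa h>0$. The failure of (4) gives
$$\log(a/b)>\omega\theta\ge\frac\omega2\log(t/s).$$
So $[s,t]$ is covered by at most $J$ intervals $[rb,ra]$ with $0<r\le1$. Since $g(a)-g(b)\le\beta g(a)$, condition (D) shows that $g$ increases on each of them by at most $\alpha g(a)\le\alpha h/\eta$. Hence $\eta h=g(t)-g(s)\le J\alpha h/\eta=\eta h/2$, a contradiction.

This proves (4), and with it the theorem. ∎

**Proof of Corollary 3.** (1) Assume the premise of (S), with $z>0$, and put $w=z+c$. If $g(z)\le\sqrt\beta\,g(w)$, then $(z/w)^q\le\sqrt\beta$. Otherwise $g(y)\ge(1-\sqrt\beta)g(z)$, and so $(y/z)^r\ge1-\sqrt\beta$. In both cases $(z-y)/w$ tends to $0$ uniformly as $\beta\to0$. Condition (S) follows from
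$$g(y+c)\ge\Big(1-\frac{z-y}w\Big)^qg(w).$$
Similarly, the premise of (D) gives $(y/z)^r\ge1-\beta$. Condition (D) follows because $g(ty)\ge(y/z)^qg(tz)$ for all $t>0$.

(2) The function $\log(1+x)$ satisfies (S) by concavity. It satisfies (D) because $\frac{1+rz}{1+ry}\le\frac{1+z}{1+y}$ for $r\le1$. Both conditions survive replacing $g$ by $g^c$. Indeed, after dividing by $g(z+c)$ or $g(z)$ they compare differences of numbers in $[0,1]$, where taking a positive power and its inverse are uniformly continuous.

(3) Choose $0<x_1<x_2$ with $g(x_1)<g(x_2)$, and put $\alpha_0=1-g(x_1)/g(x_2)$. Take $\beta\le1/2$ from (D) for $\alpha=\alpha_0/3$. Let $y\ge x_2$ and $z=y^2/x_1$.

Suppose $g(y)\ge(1-\beta)g(z)$. Then (D) with $r=x_1/y$ gives
$$\alpha_0g(y)\le g(y)-g(x_1)\le\alpha g(z)\le\tfrac23\alpha_0g(y),$$
which is impossible. Hence $g(x_1u^2)>g(x_1u)/(1-\beta)$ for all $u\ge x_2/x_1$. Iterating gives the claim with $c=\log_2\frac1{1-\beta}$. ∎

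## 3. Smoothness of Unitarily Invariant Norms

This section proves Theorem 4. Write $\|\cdot\|$ for $\|\cdot\|_\Phi$. We use two standard inequalities.

- *Cauchy–Schwarz* [2, Chapter IX]: $\|MN\|^2\le\|M^\top M\|\,\|N^\top N\|$.
- *A consequence of Lidskii's theorem* [2, Section III.4]: for $S,T\succeq0$, we have $\Phi(\lambda^\downarrow(S)+\lambda^\uparrow(T))\le\|S+T\|$. The arrows indicate the order of the eigenvalues.

**Proof of Theorem 4.** Assume $(\alpha,\beta)$-smoothness on diagonal streams, and let $0\le u\le v$ with $\Phi(u)\ge(1-\beta)\Phi(v)$. All operations on vectors are entrywise. Put $x=v^2-u^2$.

Apply smoothness to $Y=\operatorname{diag}(u)$, $X=\operatorname{diag}(\sqrt x)$ and $C=\operatorname{diag}(\sqrt{jx})$. For every integer $j\ge0$ we get
$$(1-\alpha)\,\Phi\big(\sqrt{u^2+(j+1)x}\big)\le\Phi\big(\sqrt{u^2+jx}\big).$$
Let $K=\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$. Chaining $K$ of these inequalities gives
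$$\sqrt K\,\Phi(\sqrt x)\le(1-\alpha)^{-K}\Phi(u)\le2\Phi(v).$$
Since $v-u\le\sqrt x$, the first assertion follows.

Now let $\Phi$ be $(\epsilon,\beta)$-monotone, and suppose $\|Y\|\ge(1-\beta/2)\|A\|$ with $A\ne0$. Taking inverses on the range of $Q$, define
$$S=Q^{-1/4}Y^\top YQ^{-1/4},\qquad T=Q^{-1/4}X^\top XQ^{-1/4}.$$
Then $S+T=Q^{1/2}$, which has norm $\|A\|$. Apply Cauchy–Schwarz to $Y=(YQ^{-1/4})Q^{1/4}$, and likewise to $X$, to obtain
$$\|Y\|^2\le\|S\|\,\|A\|,\qquad\|X\|^2\le\|T\|\,\|A\|.$$

Put $u=\lambda^\downarrow(S)$ and $v=u+\lambda^\uparrow(T)$. Then
$$\Phi(u)\ge(1-\beta)\|A\|\ge(1-\beta)\Phi(v).$$
So $\|T\|=\Phi(v-u)\le\epsilon\|A\|$, and therefore $\|X\|\le\sqrt\epsilon\,\|A\|$. By the triangle inequality, for every $C$,
$$\|[Y;C]\|\ge\|[A;C]\|-\|X\|\ge(1-\sqrt\epsilon)\,\|[A;C]\|.\qquad∎$$

## 4. Sliding Windows without Smoothness

This section proves Theorem 5. The example in Section 1.1 shows that values of $F_g$ may not reveal which suffixes can be discarded. We decide this using the average of $g$ over dilations,
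$$G(x)=\int_0^x\frac{g(y)}y\,dy,\qquad\text{for which}\qquad F_G(A)=2\int_0^1F_g(rA)\,\frac{dr}r.\tag{5}$$
For the effective dimension, $F_G(A)=\log\det(I+A^\top A)$. We keep the notation of Section 2, where $F$ and $F'$ refer to $g$.

**Lemma 10.** Let $g$ be as in Theorem 5. For every $0<\epsilon<1$ there is $K$, independent of the dimension, such that
$$\Delta_g'\le\epsilon F'+K\Delta_G.$$
If $g(x)/x^q$ is non-increasing for some $q\ge1$, then $K=O_q(\epsilon^{1-q})$.

*Proof.* First let $g(x)/x^q$ be non-increasing. Then $g$ is absolutely continuous on bounded intervals, and $g'(x)\le qg(x)/x=qG'(x)$ almost everywhere. Hence $\Delta_g'\le q\Delta_G'$, and it suffices to bound $\Delta_G'$.

*The case $q>1$.* Put $\eta=\epsilon/(2q)$ and $\xi(x)=\#\{i:b_i\le x<a_i\}$. Then
$$\Delta_G=\int_0^\infty\xi(x)\frac{g(x)}x\,dx,\qquad G(x)=\int_0^\infty\log_+(x/\mu)\,g'(\mu)\,d\mu.$$
Fix $\mu>0$ and let $k_\mu=\#\{i:a_i'>\mu\}$. We use $1/x\le2/(x+\mu)$ for $x\ge\mu$, then Lemma 7(a), and then Lemma 8 with $\theta=\infty$ and $\tau=\eta\mu$. This gives
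$$\sum_i\Big(\log_+\frac{a_i'}\mu-\log_+\frac{b_i'}\mu\Big)\le2\sum_{i\le k_\mu}\log\frac{a_i'+\mu}{b_i'+\mu}\le2\eta k_\mu+2\int_{\eta\mu}^\infty\frac{\xi(x)}{x+\mu}\,dx.$$
Multiply by $g'(\mu)$ and integrate over $\mu$. The left side becomes $\Delta_G'$, and the first term on the right becomes $2\eta F'$. For the second term, exchange the integrals and use
$$\int_0^{x/\eta}\frac{g'(\mu)}{x+\mu}\,d\mu\le\frac{g(x)}x+\int_x^{x/\eta}\frac{qg(\mu)}{\mu^2}\,d\mu\le\frac{g(x)}x\Big(1+\frac q{q-1}\eta^{1-q}\Big).$$
Thus $\Delta_G'\le2\eta F'+O_q(\eta^{1-q})\Delta_G$, as required.

*The case $q=1$.* The function $\hat g(x)=\inf_{y>0}(1+x/y)g(y)$ is concave and non-decreasing, and $g\le\hat g\le2g$. So
$$\hat g(x)=c_0x+\int\min\{x,\mu\}\,d\nu(\mu)$$
for some $c_0\ge0$ and a positive measure $\nu$. Define $g^*$ by replacing $\min\{x,\mu\}$ with $x\mu/(x+\mu)$. Then $g/2\le g^*\le2g$, and the corresponding average is
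$$G^*(x)=c_0x+\int\mu\log(1+x/\mu)\,d\nu(\mu).$$
For each $\mu$ we have $\sum_i\gamma_i=\sum_i\log\frac{a_i+\mu}{b_i+\mu}$. So Lemma 7(a) with $k=m$ gives $\Delta_{G^*}'\le\Delta_{G^*}$, the linear term contributing equally to both sides. Hence $\Delta_G'\le2\Delta_{G^*}'\le2\Delta_{G^*}\le4\Delta_G$.

*General tame $g$.* Choose $t_0>1$ with $g(t_0x)\le(1+\epsilon)g(x)$ for all $x$, and choose $q>1$ with $t_0^q\ge1+\epsilon$. Let
$$\tilde g(x)=\sup_{t\ge1}g(tx)/t^q.$$
Then $\tilde g$ is non-decreasing, $\tilde g(x)/x^q$ is non-increasing, and $g\le\tilde g\le(1+\epsilon)g$. Consequently $\Delta_g'\le\Delta_{\tilde g}'+\epsilon F'$ and $\Delta_{\tilde G}\le2\Delta_G$. Apply the first case to $\tilde g$, and rescale $\epsilon$. ∎

**Proof of Theorem 5.** We start a fresh instance every $n$ rows and drop it after $2n$ rows, so we may assume the stream has at most $2n$ rows.

*Comparing $F_G$ and $F_g$.* Let $A$ be a non-zero suffix. Then $1\le\sigma_1^2\le\operatorname{poly}(n)$. Since $G(x)=O(x^c)$ near $0$, some $x_0=1/\operatorname{poly}(n)$ satisfies $mG(x_0)\le g(1)\le F_g(A)$. Also $G(x)\le G(x_0)+g(x)\log_+(x/x_0)$. Summing over the spectrum gives
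$$F_G(A)\le L\cdot F_g(A),\qquad L=O(\log n).$$
By Lemma 9, $g(2x)=O(g(x))$. It follows that $g=O(G)$ and that $\Omega(1)\le F_G(A)\le\operatorname{poly}(n)$.

Let $\beta$ be a small constant times $\epsilon/(KL)$, with $K\ge1$ from Lemma 10. If $\beta<1/n$, running $\Lambda$ on every suffix meets the stated bounds. So assume $\beta\ge1/n$.

*Estimating $F_G$.* Choose rationals $1=r_0>r_1>\dots>r_M$, of $O(\log n)$ bits each, with $r_j/r_{j+1}\le1+\beta$. Take $r_M=1/\operatorname{poly}(n)$ small enough that $F_G(r_MA)\le\beta F_G(A)$ for every suffix $A$. This is possible with $M=O(\beta^{-1}\log n)$.

For each stored suffix $A$, run $\Lambda$ with accuracy $\beta$ on each matrix $r_jA$. The part $r<r_M$ of the integral in (5) equals $F_G(r_MA)$. On the remaining part, monotonicity in $r$ shows that the upper and lower Riemann sums differ by at most $2\beta F_g(A)$. We thus obtain an estimate
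$$H(A)=(1\pm O(\beta))F_G(A).$$
The input of each copy of $\Lambda$ is fixed in advance. By a union bound over $\operatorname{poly}(n)$ copies and times, all estimates are correct with probability at least $1-\delta$.

*The histogram.* As in [5], every new row opens a suffix. Whenever three consecutive stored suffixes have longest member $A$ and shortest member $Y$ with $H(Y)\ge(1-\beta)H(A)$, delete the middle one. Once no deletion is possible, $H$ drops by a factor $1-\beta$ every two suffixes. Hence $O(\beta^{-1}\log n)$ suffixes remain, and the space bound follows.

At a deletion, $\Delta_G\le O(\beta)F_G(A)\le O(\beta L)F$. By Lemma 10, $\Delta_g'\le2\epsilon F'$ for every continuation $C$. So any two consecutive stored suffixes either differ by one row, or have values of $F_g$ within a factor $1-2\epsilon$ from then on.

The window is either a stored suffix or lies between two consecutive ones. Report the estimate of $F_g$ for the shortest stored suffix that contains the window. This is a $(1+O(\epsilon))$-approximation, and rescaling $\epsilon$ completes the proof. ∎

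## 5. Effective Dimension for Two Columns

This section proves Theorem 6. The lower bound hides information in the positions of geometrically weighted rows, following the lower bounds for sliding-window counting and moments [9, 10]. The new ingredient is a tilted row, which makes these weights visible although $d$ has saturated.

**Proof of the upper bounds.** Use the histogram of Section 4, and store the Gram matrix of each suffix exactly, in $O(\log n)$ bits. Delete a middle suffix when the values of a potential $\Psi$ on its two neighbors differ by at most $\epsilon/4$. Let $g(x)=x/(1+x)$.

- On general streams, take $\Psi(A)=\log\det(I+A^\top A)=O(\log n)$. Here $g'\le G'$, so Lemma 7(a) with $\mu=1$ and $k=m$ gives $\Delta_g'\le\Delta_G'\le\Delta_G\le\epsilon/4$.
- On diagonal streams, take $\Psi=d\le2$. Concavity gives $\Delta_g'\le\Delta_g\le\epsilon/4$.

The numbers of stored suffixes are $O(\epsilon^{-1}\log n)$ and $O(\epsilon^{-1})$, respectively. Every non-zero integer matrix has $d\ge1/2$, so an additive error of $\epsilon/4$ yields a $(1+\epsilon)$-approximation. ∎

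**Proof of the lower bound.** In Augmented Indexing, Alice holds $B$ bits, and Bob holds an index together with all earlier bits. Bob must output the indexed bit. Every one-way protocol that succeeds with probability $2/3$ sends $\Omega(B)$ bits [14].

Assume $n$ is large. Let $\eta=100\epsilon\le1/4$ and $N=\lfloor\eta^{-1}\ln n\rfloor$, and let $T$ be the largest power of two not exceeding $\sqrt n$. Then $NT+2\le n$. Define
$$y_0=n^2,\qquad w_j=\big\lceil\sqrt{\eta y_{j-1}}\big\rceil,\qquad y_j=y_{j-1}+w_j^2.$$
We have $(1+\eta)y_{j-1}\le y_j\le(1+4\eta)y_{j-1}\le2y_{j-1}$, and so $y_N\le n^6$.

Alice reads her $B=N\log_2T$ bits as numbers $z_1,\dots,z_N\in\{0,\dots,T-1\}$, most significant bit first. She feeds the algorithm blocks $j=N,\dots,1$, each with $T$ rows numbered from $0$. In block $j$, row $z_j$ is $(w_j,0)$ and all other rows are zero. She then adds the row $(n,0)$ and sends the memory contents to Bob.

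Bob wants a bit of some $z_j$ and knows its more significant bits. Let $z$ consist of those bits followed by $10\cdots0$. His bit is $1$ exactly when $z_j\ge z$.

He appends the row $(u,1)$, where $u=\lceil\sqrt{y_{j-1}}\rceil$. He then appends zero rows until the window starts at row $z$ of block $j$. The Gram matrix of the window is
$$\begin{pmatrix}y+u^2&u\\u&1\end{pmatrix},\qquad y=\begin{cases}y_j&\text{if }z_j\ge z,\\y_{j-1}&\text{otherwise.}\end{cases}$$
Its effective dimension is
$$\phi(y)=1+\frac{y-1}{2+2y+u^2}<\frac32.$$
Since $y_{j-1}\le u^2\le2y_{j-1}$, on the interval $[y_{j-1},y_j]$ we have
$$\phi'(y)=\frac{u^2+4}{(2+2y+u^2)^2}\ge\frac1{49y_{j-1}}.$$
Hence $\phi(y_j)-\phi(y_{j-1})\ge\eta/49>2\epsilon$, and so $\phi(y_j)>(1+\epsilon)\phi(y_{j-1})$. A $(1+\epsilon)$-approximation therefore reveals Bob's bit. The memory must have $\Omega(N\log T)=\Omega(\epsilon^{-1}\log^2n)$ bits. ∎
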